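\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathbf{O}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\ps}{p_\star}
\newcommand{\bs}{\beta_\star}

\begin{document}

\begin{center}
{\Large\textbf{Multilevel Particle Filters over Long Horizons:\\[2pt]
The Exact Variance Exponent for Confined Elliptic Signals}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the multilevel particle filter with maximally coupled resampling, applied to non-linear filtering in continuous time, and determine how its error behaves uniformly in time. The signal is a smooth, uniformly elliptic diffusion on $\R^d$ whose drift is a bounded perturbation of $-\kappa x$. The sensor is smooth, bounded and non-constant, and errors are averaged over data drawn from the model. Suppose that the top Lyapunov exponent of the signal flow is non-zero, that any two trajectories can approach each other, and that the Euler error is non-degenerate. Then, with step size $\Delta$ and any $N\geq\Delta^{-1}$ particles, the worst mean square error of a level difference, over all times and all test functions of unit $C^1$ norm, is $\Delta^{\bs+o(1)}/N$, where $\bs=\min\{1/2,\gamma\ps\}$. Here $\gamma$ is the strong order of the Euler scheme and $(0,\ps)$ is the interval on which the moment Lyapunov function of the flow is negative. The exponent does not depend on the sensor. It equals $1/2$ for every scalar or contracting signal in this class. In that case a mean square error of $\mathcal{O}(\epsilon^2)$ for smooth test functions is maintained for all time at a cost of $\mathcal{O}(\epsilon^{-5/2-\nu})$ per unit time, for any $\nu>0$. The exponent is $0$ when the Lyapunov exponent is positive, and every intermediate value occurs.
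\end{abstract}

\section{Introduction}

In continuous-time filtering one tracks the conditional law of a hidden diffusion from observations corrupted by white noise \cite{bain}. A practical method discretizes both the likelihood \cite{picard} and the signal, and runs a particle filter (PF) on the result. The multilevel particle filter (MLPF) of \cite{mlpf} lowers the cost by the multilevel Monte Carlo device \cite{giles}. It runs PFs with step sizes $\Delta$ and $2\Delta$ on common Brownian increments and couples their resampling indices maximally. Jasra, Yu and Heng \cite{jyh} brought this algorithm to continuous-time observations. Their bound on the mean square error (MSE) of a level difference has leading term $C\Delta^{1/2}/N$, which gives an MSE of $\mathcal{O}(\epsilon^2)$ at cost $\mathcal{O}(\epsilon^{-3})$.

The constant in that bound depends on the time horizon, and \cite{jyh} singles this out as an important open issue. It bears on the purpose of the algorithm. On a fixed horizon one can dispense with resampling and use importance sampling. Resampling is there to keep the error bounded in time, so one needs to know whether the multilevel gain also lasts.

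For a single PF, time-uniform bounds go back to \cite{dmg}; see \cite{whiteley,lyap} for non-compact spaces. For coupled filters, \cite{jy} bounds the \emph{asymptotic} variance uniformly in time, under mixing assumptions, for two other couplings: a maximal coupling of the predictors and the one-dimensional Wasserstein coupling of \cite{ballesio}. More recent multilevel filters are based on entropic transport \cite{zhao,beh}. In the absence of observations, chaotic dynamics are known to damage the common-increment coupling over long times \cite{fang}. For the original MLPF we know of no published time-uniform rate, even for the asymptotic variance.

In this article we find the exact time-uniform exponent of that algorithm, at finite sample size. We work with smooth elliptic signals on $\R^d$ that have a linear confining drift, and with smooth bounded non-constant sensors. Under two non-degeneracy conditions, and if the top Lyapunov exponent $\lambda$ of the signal flow is non-zero, the exponent is
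\[
\bs=\min\{1/2,\gamma\ps\}.
\]
Here $\gamma\in\{1/2,1\}$ is the strong order of the Euler scheme. If $\lambda<0$ then $\ps$ is the positive zero of the moment Lyapunov function (infinite if there is none), and if $\lambda>0$ then $\ps=0$. The two terms correspond to two ways in which a pair of particles separates. Resampling splits it with probability about $\Delta^{1/2}$. The flow amplifies an Euler error of size $\Delta^\gamma$ to order one with probability about $\Delta^{\gamma\ps}$. For scalar signals, including bistable ones, and for contracting signals, the exponent $1/2$ of \cite{jyh} holds for all time. For chaotic signals the gain is lost within a time of order $\log(1/\Delta)$.

The sensor does not appear in $\bs$, although resampling selects among trajectories and might be expected to favor or suppress the expanding ones. The reason is the averaging over the data that distinguishes \cite{jyh} from \cite{mlpf}. We show that, after this averaging, the ancestral line of a typical particle is an \emph{unconditioned} signal path, up to a density close to one. This reduces the coupled filter to a killed two-point motion of the flow.

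Several ingredients are borrowed. The change of measure is that of conditional sequential Monte Carlo \cite{adh}, with the data simulated from the reference path, as in \cite{grosse}. The role of the zero of the moment Lyapunov function \cite{arnold} is familiar from \cite{kesten,bs}. Our stability estimates use the decomposition of \cite{dmg}, a drift argument in the spirit of \cite{whiteley}, and a coupling of conditioned chains in the spirit of \cite{kv}.

Section \ref{sec:problem} sets up the problem and Section \ref{sec:method} recalls the algorithm. The theorems are in Section \ref{sec:theory}, and Section \ref{sec:examples} evaluates the exponent in examples. The technical proofs are in the appendix.

\section{Problem}\label{sec:problem}

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix, $^*$ for transposition and $\|\cdot\|_q$ for the $\mathbb{L}_q$ norm of a random variable. The derivative in space is $D$. The space $C_b^j$ consists of functions with bounded continuous derivatives of orders $0,\dots,j$, with norm $\|\cdot\|_{C^j}$. For a measure $\mu$ and a kernel $Q$ we put $\mu(f)=\int f\,d\mu$ and $\mu Qf=\mu(Qf)$.

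\subsection{Model}

Under $\PP$, the signal $X_t\in\R^d$ and the observation $Y_t\in\R^{d_y}$ satisfy
\[
dY_t=h(X_t)dt+dB_t,\qquad dX_t=b(X_t)dt+\sigma(X_t)dW_t,\qquad X_0=x_*,
\]
where $B$ and $W$ are independent Brownian motions. The matrix $\sigma$ may be rectangular. The following assumption is in force throughout.

\begin{itemize}
\item[(\textbf{A1})] $b(x)=-\kappa x+b_0(x)$ with $\kappa>0$. The entries of $b_0,\sigma,h$ are in $C_b^\infty$, and $\sigma\sigma^*$ is uniformly elliptic.
\end{itemize}

Let $\phi_{s,t}(x)$ be the solution of the signal equation started from $x$ at time $s$, and let $\phi_t=\phi_{0,t}$. The signal has a unique invariant law $\pi$. The top Lyapunov exponent is
\[
\lambda:=\lim_{n\to\infty}\frac1n\int\E[\log\|D\phi_n(x)\|]\,\pi(dx).
\]
For $p\geq0$, the moment Lyapunov function is
\[
\Lambda(p):=\lim_{n\to\infty}\frac1n\log\sup_x\E[\Xi_n(x)^p],\qquad
\Xi_n(x):=\|D\phi_n(x)\|\,e^{|\phi_n(x)|-|x|}.
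\]
The exponential factor discounts remote starting points. Since $\Xi_n$ is submultiplicative, the limit exists and equals the infimum over $n$. The function $\Lambda$ is finite and convex, with $\Lambda(0)=0$. Put
\[
\ps:=\sup\{p>0:\Lambda(p)<0\}\in[0,\infty],\qquad \sup\emptyset:=0 .
\]
Lemma \ref{lem:sign} shows that $\ps>0$ if and only if $\lambda<0$. Set $\gamma=1$ if $\sigma$ is constant and $\gamma=1/2$ otherwise, and define
\[
\bs:=\min\{1/2,\gamma\ps\}.
\]

We use two further assumptions, the first only for upper bounds and the second only for lower bounds.
\begin{itemize}
\item[(\textbf{A2})] There is a $K<\infty$ such that, for all $x,y\in\R^d$ and $r>0$, with positive probability there is an $n\in\mathbb{N}$ with $|\phi_n(x)|<K$ and $|\phi_n(x)-\phi_n(y)|<r$.
\item[(\textbf{A3})] If $\sigma$ is constant, $Db(x_*)$ is invertible. Otherwise the vectors $D(\sigma v)(x_*)\,\sigma(x_*)v$ span $\R^d$ as the constant vector $v$ varies.
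\end{itemize}
Assumption (A2) is the usual accessibility condition for synchronization \cite{bax}. Assumption (A3) ensures that the Euler error has order exactly $\gamma$ in every direction.

\subsection{Discretized Model}

Let $\Delta_l=2^{-l}$, and let $l_0$ be the least $l\geq0$ with $\kappa\Delta_l\leq1/2$. For $l\geq l_0$, let $\phi^l_{k,t}(x)$ be the Euler scheme with step $\Delta_l$, started from $x$ at the integer time $k$ and held constant between grid points. The value $l=\infty$ denotes the exact flow, and we usually omit this superscript. Define
\begin{align*}
G_k^l(x)&:=\exp\Big\{\int_k^{k+1}h(\phi^l_{k,t}(x))^*dY_t-\frac12\int_k^{k+1}|h(\phi^l_{k,t}(x))|^2dt\Big\},\\
Q_k^lf(x)&:=\E\big[G^l_k(x)f(\phi^l_{k,k+1}(x))\,\big|\,Y\big],
\end{align*}
where the flow is now driven by an auxiliary Brownian motion, independent of $(X,Y)$. With $Q^l_{k,n}=Q^l_k\cdots Q^l_{n-1}$, put
\[
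\eta_n^l(\varphi):=Q^l_{0,n}\varphi(x_*)\big/Q^l_{0,n}1(x_*).
\]
By the Kallianpur--Striebel formula, $\eta_n=\eta_n^\infty$ is the filter. For finite $l$ we obtain the discretized filter of \cite{jyh}, which uses $Y$ only on the grid.

\subsection{Multilevel Estimation}

The MLPF estimates separately each term on the right of
\[
\eta_n^L(\varphi)=\eta_n^{l_0}(\varphi)+\sum_{l=l_0+1}^L[\eta_n^l-\eta_n^{l-1}](\varphi).
\]
Its efficiency depends on how fast the error in the $l$th difference decays with $l$. We want this decay to be uniform in $n$.

\section{Methodology}\label{sec:method}

The algorithms are those of \cite{mlpf,jyh}, with resampling at every integer time. The only change is that the coarsest level is $l_0$, so that the Euler scheme is stable.

\subsection{Particle Filter}

Set $\eta_0^{l,N}=\delta_{x_*}$. Given $\eta_k^{l,N}$, draw $\xi_k^1,\dots,\xi_k^N$ independently from it. Move each particle by the Euler scheme with its own Brownian motion. This gives an endpoint $\zeta^i_{k+1}=\phi^l_{k,k+1}(\xi_k^i)$ and a weight $G_k^i=G_k^l(\xi_k^i)$. Put
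\[
w_k^i=G_k^i\Big/\sum_jG_k^j,\qquad \eta_{k+1}^{l,N}=\sum_iw_k^i\delta_{\zeta_{k+1}^i}.
\]

\subsection{Coupled Particle Filter}

Bars denote quantities at level $l-1$. All $N$ pairs $(\xi_0^i,\bar\xi_0^i)$ start at $(x_*,x_*)$. For $k=0,1,\dots$ the algorithm performs two steps.
\begin{enumerate}
\item Move the two members of each pair, at levels $l$ and $l-1$, with the same Brownian motion. Compute $\zeta^i_{k+1},\bar\zeta^i_{k+1}$, the normalized weights $w^i_k,\bar w^i_k$, and the weighted measures $\eta^{l,N}_{k+1},\eta^{l-1,N}_{k+1}$.
\item Independently for each of the $N$ new pairs, draw ancestors $(i,j)$ with probability
\begin{equation}\label{eq:resample}
(w_k^i\wedge\bar w_k^i)\mathbb{I}_{\{i=j\}}+\frac{(w_k^i-\bar w_k^i)^+(\bar w_k^j-w_k^j)^+}{\alpha_k},\qquad
\alpha_k:=\frac12\sum_m|w_k^m-\bar w_k^m|,
\end{equation}
where $0/0=0$, and place the pair at $(\zeta^i_{k+1},\bar\zeta^j_{k+1})$.
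\end{enumerate}
Each marginal system is a PF at its own level. The estimator of the level difference is
\[
[\eta_n^l-\eta_n^{l-1}]^N(\varphi):=\eta_n^{l,N}(\varphi)-\eta_n^{l-1,N}(\varphi).
\]

\subsection{Multilevel Particle Filter}

Run a PF at level $l_0$ and a coupled filter at each level $l_0<l\leq L$, independently given the data, and set
\[
\eta_n^{L,ML}(\varphi):=\eta_n^{l_0,N_{l_0}}(\varphi)+\sum_{l=l_0+1}^L[\eta_n^l-\eta_n^{l-1}]^{N_l}(\varphi).
\]
The cost per unit time is of order $\sum_lN_l\Delta_l^{-1}$.

\section{Theoretical Results}\label{sec:theory}

Expectations are taken over the algorithm and over data generated under $\PP$. Let $\mathsf{F}\subset C_b^\infty$ consist of the $2d$ functions $\cos(\arctan x^{(j)})$ and $\sin(\arctan x^{(j)})$, where $x^{(j)}$ is the $j$th coordinate. Define
\begin{align*}
\mathcal{M}_n^{l,N}(\varphi)&:=\E\Big[\big([\eta_n^l-\eta_n^{l-1}]^N(\varphi)-[\eta_n^l-\eta_n^{l-1}](\varphi)\big)^2\Big],\\
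\mathcal{V}_n^{l,N}&:=\max_{\varphi\in\mathsf F}\E\Big[\mathrm{Var}\big([\eta_n^l-\eta_n^{l-1}]^N(\varphi)\,\big|\,Y\big)\Big]\ \leq\ \max_{\varphi\in\mathsf F}\mathcal{M}_n^{l,N}(\varphi).
\end{align*}

\begin{theorem}\label{thm:upper}
Assume (A1). Let $\beta=0$, or assume also (A2) and let $0<\beta<\bs$. Then there is a $C<\infty$ such that, for all $l>l_0$, $N\geq1$ and $\varphi\in C_b^1$,
\[
\sup_{n\geq1}\mathcal{M}_n^{l,N}(\varphi)\leq C\|\varphi\|_{C^1}^2\frac{(\Delta_l+N^{-1})^\beta}{N}.
\]
\end{theorem}

\begin{proof}
If $\beta=0$, or if $\Delta_l+N^{-1}$ is bounded away from zero, apply Proposition \ref{prop:pf} to each marginal. Otherwise combine Lemma \ref{lem:var}(i) with Proposition \ref{prop:close}, using in the latter an exponent strictly between $\beta$ and $\bs$.
\end{proof}

\begin{theorem}\label{thm:lower}
Assume (A1) and that $h$ is not constant. For any $\nu>0$ there is a $C<\infty$ such that the following hold for all sufficiently large $l$ and all $N\geq\Delta_l^{-1}$.
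\begin{enumerate}
\item[(i)] $\mathcal{V}_2^{l,N}\geq\Delta_l^{1/2+\nu}/N$.
\item[(ii)] If (A3) holds and $\lambda\neq0$, then $\max_{n\leq Cl}\mathcal{V}_n^{l,N}\geq\Delta_l^{\bs+\nu}/N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma \ref{lem:var}(ii) and Proposition \ref{prop:split}. It implies (ii) when $\gamma\ps\geq1/2$. When $\gamma\ps<1/2$, use Lemma \ref{lem:var}(ii) and Proposition \ref{prop:expand}.
\end{proof}

Together, the two theorems identify the exponent.

\begin{cor}
Assume (A1)--(A3), that $h$ is not constant and that $\lambda\ne0$. Then, as $l\to\infty$ and uniformly in $N\geq\Delta_l^{-1}$,
\[
\sup_{n\geq1}\ \sup_{\|\varphi\|_{C^1}\leq1}\mathcal{M}_n^{l,N}(\varphi)=\frac{\Delta_l^{\bs+o(1)}}{N}.
\]
Assumption (A2) can be dropped if $\lambda>0$, and (A3) can be dropped if $\bs=1/2$.
\end{cor}

We next translate this into cost.

\begin{cor}\label{cor:cost}
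Let the assumptions and $\beta$ be as in Theorem \ref{thm:upper}. For $0<\epsilon\leq\Delta_{l_0}$, choose $\Delta_L\in[\epsilon,2\epsilon)$ and $N_l=\lceil\epsilon^{-2}\Delta_l^\beta\rceil$. Then the cost per unit time is $\mathcal{O}(\epsilon^{-(3-\beta)})$ and, for $\varphi\in C_b^4$,
\[
\sup_{n\geq1}\E\big[(\eta_n^{L,ML}(\varphi)-\eta_n(\varphi))^2\big]\leq C\|\varphi\|_{C^4}^2\epsilon^2 .
\]
Conversely, assume the conditions of Theorem \ref{thm:lower}(ii). Suppose that an MLPF with $\Delta_L=\mathcal{O}(\epsilon)$ and $N_L\geq\Delta_L^{-1}$ has MSE $\mathcal{O}(\epsilon^2)$ uniformly in $n$ for every $\varphi\in\mathsf F$. Then its cost per unit time is at least $\epsilon^{-(3-\bs)+o(1)}$.
\end{cor}

\begin{proof}
The bias is $\mathcal{O}(\epsilon)$ in $\mathbb{L}_2$ by Proposition \ref{prop:bias}, and the cost is a geometric sum. Proposition \ref{prop:pf} controls level $l_0$. Let $\beta>0$ and choose $\beta'\in(\beta,\bs)$. Since $N_l\geq\Delta_l^{-1}$, Theorem \ref{thm:upper} bounds the $\mathbb{L}_2$ error at level $l$ by $C\epsilon\Delta_l^{(\beta'-\beta)/2}$, which is summable in $l$.

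If $\beta=0$, the same argument bounds the $\mathbb{L}_2$ error of each level by $C\epsilon$, and the sum over levels costs a factor $L$. In this case the displayed bound is asserted for the single-level choice, that is, for the PF at level $L$ with $\lceil\epsilon^{-2}\rceil$ particles in place of $\eta_n^{L,ML}$. For that estimator it follows from Propositions \ref{prop:bias} and \ref{prop:pf}.

For the converse, the levels are independent given $Y$. Hence the largest MSE over $\mathsf F$ at time $n$ is at least $\mathcal V_n^{L,N_L}$, and so $N_L\geq c\epsilon^{-2}\Delta_L^{\bs+\nu}$.
\end{proof}

To be explicit, the multilevel upper bound in Corollary \ref{cor:cost} requires $0<\beta<\bs$, while $\beta=0$ gives the cost $\mathcal{O}(\epsilon^{-3})$ of a single PF. Thus $\bs$ is the exponent that the multilevel construction gains over long horizons. The corresponding figure for a PF in \cite{jyh} is $\epsilon^{-4}$, because a bias of order $\Delta^{1/2}$ is used there, for Lipschitz coefficients. With smooth coefficients the bias has order $\Delta$, as in \cite{picard}, and Proposition \ref{prop:bias} makes this uniform in time.

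\begin{rem}
It is suggested in \cite{jyh} that a constant $\sigma$ should improve the level variance to $\mathcal{O}(\Delta_l/N)$. Theorem \ref{thm:lower}(i) shows that this fails under (A1), already at time $2$. The log-weights at consecutive levels differ by order $\Delta_l^{1/2}$ even when the Euler scheme has strong order one.
\end{rem}

\begin{rem}
We do not determine the exponent when $\lambda=0$, and we do not prove the upper bound at $\beta=\bs>0$. Unbounded sensors and adaptive resampling are not covered. The proofs use the fact that the data come from the model. The lower bounds concern this algorithm and do not apply to other couplings.
\end{rem}

\section{Examples}\label{sec:examples}

All the models below are assumed to satisfy (A1).

\medskip\noindent\textbf{Scalar signals.} If $d=1$, then (A2) holds and $\bs=1/2$. Indeed, the flow is increasing, so ergodicity gives
\[
\E|\phi_n(x)-\phi_n(y)|=|\E\phi_n(x)-\E\phi_n(y)|\to0 .
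\]
With the moment bound (E1) of the appendix, this gives (A2). It also gives $\int_{-R}^R\E[D\phi_n(x)]dx\to0$ for every $R$. By H\"older's inequality and (E1), $\int_{-R}^R\E[\Xi_n(x)^p]dx\to0$ for $0<p<1$. Lemma \ref{lem:sign}(ii) now yields $\ps\geq1$. This covers bistable drifts such as $-x+2\tanh x$. The time-uniform cost is $\mathcal{O}(\epsilon^{-5/2-\nu})$ per unit time for every $\nu>0$.

\medskip\noindent\textbf{Contracting signals.} In any dimension, suppose that for some $c>0$
\[
2(x-y)^*(b(x)-b(y))+\|\sigma(x)-\sigma(y)\|_{\mathrm{HS}}^2\leq-c|x-y|^2 .
\]
It\^o's formula gives $\E|\phi_n(x)-\phi_n(y)|^2\leq e^{-cn}|x-y|^2$. Hence (A2) holds and $\E\|D\phi_n(x)\|^2\leq de^{-cn}$. By Cauchy--Schwarz and (E1), $\Lambda(1)<0$, so again $\bs=1/2$.

\medskip\noindent\textbf{A family with every exponent.} The following is a trigonometric analogue of the flows in \cite{vbd}. For $\omega>0$ and independent Brownian motions $W^{ij},\widetilde W^{ij}$, let
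\[
dX^{(i)}=-\kappa X^{(i)}dt+\sum_{j=1}^d\big\{\cos(\omega X^{(j)})dW^{ij}+\sin(\omega X^{(j)})d\widetilde W^{ij}\big\}.
\]
The Stratonovich correction vanishes, so the support theorem with zero control gives (A2). The vector $\sigma(x_*)v$ and the matrix $D(\sigma v)(x_*)$ can be prescribed independently of each other, which gives (A3).

A tangent vector satisfies $dV=-\kappa Vdt+\omega|V|d\widehat W$, where $\widehat W$ is a $d$-dimensional Brownian motion. Thus $|V|$ is a geometric Brownian motion. The exponential factor in $\Xi_n$ has bounded moments of all orders and is at least one at $x=0$, so by H\"older's inequality it does not alter $\Lambda$. We obtain
\[
\lambda=-\kappa+\tfrac12\omega^2(d-2),\qquad \Lambda(p)=\lambda p+\tfrac12\omega^2p^2,\qquad
\bs=\tfrac12\min\big\{1,(2\kappa/\omega^2+2-d)^+\big\}.
\]
For $d=3$ and $\omega^2\neq2\kappa$, this takes every value in $[0,1/2]$. Since $\sigma\sigma^*=d\,I$, the signal is the same Ornstein--Uhlenbeck process in law for all $\omega$, and the law of each single-level PF is also free of $\omega$. The long-time gain therefore depends on the flow used to simulate the signal, and not only on the filtering problem.

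\appendix

\section{Proofs}

\subsection{Objective and Structure}

The central quantity is the mean square separation of a resampled pair,
\[
\DD_n:=\E\big[|\xi_n^1-\bar\xi_n^1|^2\wedge1\big].
\]
Lemma \ref{lem:var} compares the level variance with $\DD_n/N$ in both directions. Lemma \ref{lem:plant} reduces $\DD_n$ to a two-point motion, and Propositions \ref{prop:close}--\ref{prop:expand} estimate it. These results form Section \ref{app:cpf}. They rely on Sections \ref{app:flow}, \ref{app:filter} and \ref{app:pf}, which concern the flow, the filter and a single PF. Those three sections do not use Section \ref{app:cpf} and can be read first.

\subsection{Some Notations}

Constants $C,c$ do not depend on $l$, $N$ or time. We write
\[
\Delta=\Delta_l,\qquad\delta=\max\{\Delta,1/N\},\qquad \mathsf r_j=(1+j)^{-2}.
\]
The notation $Z=\OO(a)$ means that $\|Z\|_q\leq C_qa$ for every $q<\infty$. An event is \emph{negligible} if its probability is at most $C_q\delta^q$ for every $q$. If $M=\OO(1)$, then $\{|M|>\delta^{-\nu}\}$ is negligible for each $\nu>0$. Hence
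\begin{equation}\label{eq:trunc}
0\leq U\leq MV\ \text{ and }\ U,M=\OO(1)\quad\Longrightarrow\quad\E[U^2]\leq\delta^{-\nu}\E[V^2]+C_\nu\delta .
\end{equation}

\paragraph{The signal.} Let $P^l_t$ be the transition kernel of $\phi^l_t=\phi^l_{0,t}$. The following standard facts hold uniformly in $x,y$ and $l_0\leq l\leq\infty$.
\begin{itemize}
\item[(E1)] $\phi_n^l(x)=\mathsf a_l^nx+Z$, where $4^{-\kappa}\leq\mathsf a_l\leq e^{-\kappa}$ and $e^{|Z|}=\OO(1)$ uniformly in $n$.
\item[(E2)] The density of $P_1^l(x,dy)$ lies between $ce^{-C|y-\mathsf a_lx|^2}$ and $Ce^{-c|y-\mathsf a_lx|^2}$.
\item[(E3)] For each $j\geq1$, $D^j\phi_t^l(x)=\OO(1)$ uniformly in $t\leq1$. Also $D\phi_1(x)^{-1}=\OO(1)$ and $|x-y|/|\phi_1(x)-\phi_1(y)|=\OO(1)$.
\item[(E4)] For $t\leq1$, both $\phi_t^l(x)-\phi_t(x)$ and its derivative are $\OO((1+|x|)\Delta^{1/2})$. Moreover, $\phi^l_1(x)-\phi_1(x)=\OO((1+|x|)\Delta^\gamma)$.
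\end{itemize}
Variation of constants gives (E1), with $\mathsf a_l=(1-\kappa\Delta)^{1/\Delta}$ and $Z$ sub-Gaussian. For (E3) and (E4) see \cite{kunita,kp}.

For (E2) we use \cite[Theorem 2.1]{lm}. It concerns Euler schemes on a bounded time interval, with bounded drift and a bounded, uniformly elliptic diffusion matrix that is H\"older in space uniformly in time. It bounds their densities above and below by Gaussian kernels, uniformly in the step size. Apply it to $(1-\kappa\Delta)^{-j}\phi^l_{j\Delta}(x)$, and take a weak limit for $l=\infty$. By (E1), (E2) and \cite{mt}, the signal is geometrically ergodic with weight $1+|x|$, and $\pi$ is equivalent to Lebesgue measure.

\paragraph{The weights.} Given $X$, the process $Y$ is a Brownian motion with a bounded deterministic drift, so its increments over disjoint intervals are independent. All $\OO$ estimates involving the data are proved conditionally on $X$, with constants that do not depend on $X$. Independence is understood in the same conditional sense there.

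For a fixed path, the logarithm of its weight $G$ over $j$ unit intervals is Gaussian, with mean and variance bounded by $Cj$. For any finite measure $\mu$ on paths, the inequalities of Minkowski and Jensen therefore give
\begin{equation}\label{eq:W}
\|\mu(G)\|_q\leq C_q^j\mu(1),\qquad\|1/\mu(G)\|_q\leq C_q^j/\mu(1).
\end{equation}
For a pair started from $(x,y)$ at time $k$, put
\[
\mathsf d_t=h(\phi_{k,t}^{l-1}(y))-h(\phi^l_{k,t}(x)),\qquad\varsigma=\Big(\int_k^{k+1}|\mathsf d_t|^2dt\Big)^{1/2}.
\]
By (E3) and (E4),
\begin{equation}\label{eq:W2}
\varsigma\ \text{ and }\ G_k^l(x)-G_k^{l-1}(y)\quad\text{are}\quad\OO\big(|x-y|+(1+|x|+|y|)\Delta^{1/2}\big).
\end{equation}
The same holds with $l-1$ replaced by $\infty$.

\paragraph{Random test functions.} We write $f\in\TT_k^j(a)$ if the random function $f$ depends only on the increments of $Y$ after time $k$ and, for every $q$, it is $C^j$ as a map into $\mathbb{L}_q$ with
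\[
\|D^if(x)\|_q\leq C_q\,a\,e^{C_q|x|},\qquad 0\leq i\leq j .
\]
For $j=0$ we require measurability in place of continuity. Let $\mu$ be a random probability measure, independent of those increments, with $\E\mu(e^{c|\cdot|})\leq C_c$ for all $c$. Then $\mu(f)=\OO(a)$. Reciprocals are handled by $1/\mu(f)\leq\mu(1/f)$ for $f>0$. By Lemma \ref{lem:tight}, these rules apply to all filters and particles, and we use them without comment.

\subsection{Results for the Coupled Particle Filter}\label{app:cpf}

\begin{lem}\label{lem:var}
Assume (A1). For any $\nu>0$ there is a $C<\infty$ such that, for all $l>l_0$, $N\geq1$ and $n\geq1$:
\begin{enumerate}
\item[(i)] $N\mathcal{M}_n^{l,N}(\varphi)\leq C\delta^{-\nu}(\sup_k\DD_k+\delta)$ whenever $\|\varphi\|_{C^1}\leq1$;
\item[(ii)] $\DD_{n-1}\leq C\delta^{-\nu}(N\mathcal V_n^{l,N}+\delta)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $u_{k+1},H_{k+1}$ be the functions of Lemma \ref{lem:stab} for the exact filter. Apply \eqref{eq:tele}, for the exact filter, to the sequences $\eta^{l,N}_k$ and $\eta^l_k$, and subtract. This gives
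\[
(\eta_n^{l,N}-\eta_n^l)(\varphi)=\sum_{k=0}^{n-1}S_k(u_{k+1},H_{k+1})+\sum_{k=0}^{n-1}\{B_k(\eta_k^{l,N})-B_k(\eta_k^l)\},
\]
with $S_k$ as in Lemma \ref{lem:sample} and $B_k$ as in \eqref{eq:B}.

Apply Proposition \ref{prop:pf} to each integral against $\mu$ in the last expression of \eqref{eq:B}. It shows that the $k$th term of the second sum is $\OO(\mathsf r_{n-k}\Delta^{1/2}N^{-1/2})$. By Lemma \ref{lem:sample}, $S_k=N^{-1}\sum_i\theta_k^i+\OO(\mathsf r_{n-k}/N)$.

The same expansion holds at level $l-1$, with the same $u_{k+1}$ and $H_{k+1}$. Given the data and the weighted particles at time $k$, the differences $\theta_k^i-\bar\theta_k^i$ are i.i.d.\ and centered. Compare $\theta^1_k$ and $\bar\theta^1_k$ factor by factor. For the weights and endpoints use \eqref{eq:W2}, (E3), (E4) and the bounds on $Du_{k+1}$ and $DH_{k+1}$. For the empirical integrals use \eqref{eq:pred}. The result is
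\[
|\theta_k^1-\bar\theta_k^1|\leq\mathsf r_{n-k}\,M\,\big(|\xi_k^1-\bar\xi_k^1|\wedge1+\delta^{1/2}\big),\qquad M=\OO(1).
\]
Apply \eqref{eq:trunc}, and sum over $k$ by Minkowski's inequality.

(ii) Put $k=n-1$ and $\Psi_j(x)=\exp(\mathrm i\arctan x^{(j)})$. Apply Lemma \ref{lem:sample} at both levels with $(u,H)=(\Psi_j,1)$. Conditioning on the data and the weighted particles at time $k$ gives
\begin{equation}\label{eq:varlow}
\E|\theta_k^1-\bar\theta_k^1|^2\leq C(N\mathcal V_n^{l,N}+1/N).
\end{equation}
Here $\theta^1_k=w(z-m)$ and $\bar\theta^1_k=\bar w(\bar z-\bar m)$, where $z=\Psi_j(\zeta_n^1)$ and $\bar z=\Psi_j(\bar\zeta_n^1)$; bars do not denote conjugation. The factors $w,\bar w$ are positive, and they and their reciprocals are $\OO(1)$. Also $m-\bar m=\OO(\delta^{1/2})$ by \eqref{eq:pred}.

For $|z|=|\bar z|=1$ and $|m|<1$ we have
\begin{equation}\label{eq:disc}
|w(z-m)-\bar w(\bar z-m)|\geq\tfrac13\max\{w,\bar w\}(1-|m|)|z-\bar z| .
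\end{equation}
To see this, suppose that $s=\bar w/w\leq1$, and let $T=|z-s\bar z-(1-s)m|$. Then $T\geq(1-s)(1-|m|)$ and $|z-\bar z|\leq T+2(1-s)$, which proves \eqref{eq:disc}.

Next, $2(1-|m|^2)$ is the average of $|\Psi_j-\Psi_j'|^2$ over two independent Euler paths started from $\eta_k^{l,N}$, weighted by their normalized likelihoods. By (E2), the unweighted average is at least $c\,\eta_k^{l,N}((1+|\cdot|)^{-4})$. Jensen's inequality, as in \eqref{eq:W}, then gives $(1-|m|)^{-1}=\OO(1)$.

Finally,
\[
|\Psi_j(x)-\Psi_j(y)|\geq c(1+|x|)^{-2}(|x^{(j)}-y^{(j)}|\wedge1),
\]
and (E3), (E4) give $|\xi^1_k-\bar\xi^1_k|\leq M(|\zeta^1_n-\bar\zeta^1_n|+\Delta^{1/2})$ with $M=\OO(1)$. Combining these facts,
\[
|\xi_k^1-\bar\xi_k^1|\wedge1\leq M'\Big(\sum_{j=1}^d|\theta_k^1-\bar\theta_k^1|(\Psi_j)+\delta^{1/2}\Big),\qquad M'=\OO(1).
\]
The claim follows from \eqref{eq:trunc} and \eqref{eq:varlow}.
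\end{proof}

\subsubsection{Planting the Signal among the Particles}

Fix a time $n_0$. We define a law $\PP^\circ$ under which a tagged particle generates the data. Up to and including the resampling at time $n_0$, the data and the particles have their law under $\PP$. Draw an index $I_{n_0}$ uniformly, and write $(x_k,y_k)=(\xi_k^{I_k},\bar\xi_k^{I_k})$ for the tagged pair. For $k\geq n_0$ proceed as follows.
\begin{enumerate}
\item Move all pairs as usual.
\item Generate the data on $[k,k+1]$ by $dY_t=h(\phi^l_{k,t}(x_k))dt+dB^\circ_t$, using the fine path of the tagged pair and a fresh Brownian motion $B^\circ$.
\item Draw $I_{k+1}$ uniformly and $U_k$ uniformly on $[0,1]$. Pair $I_{k+1}$ receives the fine ancestor $I_k$. Its coarse ancestor is $I_k$ if $U_k\leq\bar w_k^{I_k}/w_k^{I_k}$. Otherwise it is $j$ with probability $(\bar w_k^j-w_k^j)^+/\alpha_k$. The other pairs are resampled as usual.
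\end{enumerate}
In step 3, the coarse ancestor has its conditional law under \eqref{eq:resample} given the fine one. Put
\[
g_k=\frac1N\sum_iG_k^i,\qquad\bar g_k=\frac1N\sum_i\bar G_k^i,\qquad R=\log(1/\delta),\qquad\DD_n^\circ=\E^\circ[|x_n-y_n|^2\wedge1].
\]

\begin{lem}\label{lem:plant}
Assume (A1). Fix $\nu\in(0,1/4)$ and $c_0<\infty$, and let $0\le n-n_0\leq R^{c_0}$. Let $\mathcal E$ be the event that
\[
g_k/\bar g_k\geq1-\delta^{1/2-\nu}\quad\text{and}\quad|x_k|,|y_k|\leq R\qquad\text{for all }n_0\leq k<n .
\]
For small $\delta$, the complement of $\mathcal E$ is negligible under $\PP^\circ$, and
\[
\tfrac12\DD_n^\circ-C\delta\leq\DD_n\leq2\DD_n^\circ+C\delta .
\]
\end{lem}

\begin{proof}
Take as reference the law under which the data after $n_0$ are a Brownian motion and the algorithm runs as usual. On the $\sigma$-field of the data and particles up to time $n$, the law $\PP$ has density $\prod_{k=n_0}^{n-1}\eta_kQ_k1$.

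Relative to the same reference, times counting measure on $(I_{n_0},\dots,I_n)$, the law $\PP^\circ$ has density
\[
\frac1N\prod_{k=n_0}^{n-1}\frac{G_k^{I_k}}{Nw_k^{I_k}}\,\mathbb{I}\{I_k\text{ is the fine ancestor of }I_{k+1}\}.
\]
Now $G_k^{I_k}/(Nw_k^{I_k})=g_k$, and $I_n$ determines the earlier indices. Consequently $I_n$ is uniform given the data and particles, and on their $\sigma$-field
\[
\frac{d\PP^\circ}{d\PP}=\prod_{k=n_0}^{n-1}\frac{g_k}{\eta_kQ_k1}.
\]

Under $\PP$, the Marcinkiewicz--Zygmund inequality and \eqref{eq:pred} show that $g_k/\eta_kQ_k1$ and $\bar g_k/\eta_kQ_k1$ are $1+\OO(\delta^{1/2})$. Call $k$ a failure if either ratio differs from $1$ by more than $\delta^{1/2-\nu}/3$. A failure is negligible under $\PP$, and before the first failure the density lies in $[1/2,2]$. The $\PP^\circ$-probability of a first failure at $k$ is at most $2\E[g_k/\eta_kQ_k1;\,k\text{ is a failure}]$, which is also negligible. This gives the comparison of $\DD_n$ with $\DD_n^\circ$, and the bound on $g_k/\bar g_k$.

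The same comparison at time $k$, with Lemma \ref{lem:tight}, shows that $\{|x_k|\vee|y_k|>R\}$ is negligible.
\end{proof}

Under $\PP^\circ$, the Brownian increments of the tagged pair, the increments of $B^\circ$ and the $U_k$ are independent of one another and of the past. The ratio of the two tagged weights is
\[
\mathsf L_k=\bar G_k^{I_k}/G_k^{I_k}=\exp\Big\{\int_k^{k+1}\mathsf d_t^*dB_t^\circ-\frac{\varsigma^2}2\Big\}.
\]
Define the \emph{killed chain}, driven by these same variables, as follows. From $(x,y)$ at time $k$ it moves to $(\phi^l_{k,k+1}(x),\phi^{l-1}_{k,k+1}(y))$. It survives this step if $U_k\leq(1-\delta^{1/2-\nu})\mathsf L_k$, with $\mathsf L_k$ computed from its own state. We let the positions continue to move after killing.

This is a homogeneous Markov chain that does not involve the other particles. \emph{On $\mathcal E$, a killed chain started from the tagged pair coincides with the tagged pair for as long as it survives.} Since $\varsigma$ is bounded, and by Pinsker's inequality, conditionally on the paths we have at each step
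\begin{equation}\label{eq:kill}
\PP^\circ(\text{survival})\geq c,\qquad\PP^\circ(\text{killing})\leq\delta^{1/2-\nu}+\varsigma .
\end{equation}

\subsubsection{Rate Proofs for the Coupled Particle Filter}

\begin{prop}\label{prop:close}
Assume (A1) and (A2), and let $0<\beta<\bs$. Then $\sup_n\DD_n\leq C\delta^\beta$.
\end{prop}

\begin{proof}
We may assume that $\delta$ is small. Choose $p<\ps$ with $p\leq1$, and $\nu>0$, such that $\beta':=\min\{\gamma p,1/2-\nu\}>\beta$. In Steps 1--3, $(x_k,y_k)$ denotes the killed chain.

\emph{Step 1: contraction near the diagonal.} Put $\rho(x,y)=|x-y|e^{|x|}$. Since $\Lambda(p)<0$, there is an $m$ with $\sup_x\E[\Xi_m(x)^p]\leq1/4$. By Taylor's formula, (E1) and (E3),
\[
\E[\rho(\phi_m(x),\phi_m(y))^p]\leq(\tfrac14+C|x-y|^p)\rho(x,y)^p .
\]
With (E4), it follows that there is a $\rho_+\in(0,1)$ such that
\begin{equation}\label{eq:drift}
\E[\rho(\phi^l_m(x),\phi^{l-1}_m(y))^p]\leq\tfrac12\rho(x,y)^p+Ce^{C|x|}\Delta^{\gamma p}\qquad\text{if }\rho(x,y)\leq\rho_+ .
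\end{equation}

\emph{Step 2: close pairs stay close.} Let $\mathcal S=\{|x|<K,\ |x-y|<r\}$. Here $K>|x_*|$ is as in (A2), and $r<\rho_+e^{-K}$ is chosen below. Start the chain in $\mathcal S$ and write $\rho_j=\rho(x_{jm},y_{jm})$. Let $\tau$ be the first $j$ such that $\rho_j>\rho_+$ or the chain has been killed by time $jm$. By \eqref{eq:drift} and (E1),
\[
e_j:=\E^\circ[\rho_j^p;\tau\geq j]\leq2^{-j}\rho_0^p+C\Delta^{\gamma p}.
\]
Let $Z_t=1$ if the chain has been killed by time $t$, and $Z_t=|x_t-y_t|\wedge1$ otherwise. On $\{\tau>j\}$ we have $|x_{jm}-y_{jm}|\leq\rho_j^p$. Thus Markov's inequality, \eqref{eq:kill}, \eqref{eq:W2}, (E3) and (E4) give, for $jm\leq t\leq(j+1)m$,
\[
\PP^\circ(\tau=j+1)+\E^\circ[Z_t;\tau>j]\leq C(e_j+e_{j+1}+\delta^{1/2-\nu})\leq C(2^{-j}\rho_0^p+\delta^{\beta'}).
\]
Put $J=\lceil R^2\rceil$ and sum over $j$. If $r$ is a small enough constant, then
\begin{equation}\label{eq:stay}
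\PP^\circ(\tau>J)\geq\tfrac12,\qquad\E^\circ[Z_t;\tau>J]\leq Ct\delta^{\beta'}\quad(t\geq Jm).
\end{equation}
From $(x_*,x_*)$ we have $\rho_0=0$, so $\E^\circ[Z_t]\leq Ct\delta^{\beta'}$ for all $t$.

\emph{Step 3: reaching $\mathcal S$.} Start from $|x|,|y|\leq R$. By (E1), after $\lceil\kappa^{-1}\log R\rceil$ steps both positions lie in a fixed ball with probability at least $1/2$. The set $\mathcal S$ is open. So (A2), (E3), (E4) and compactness give $n_1$ and $c>0$ such that, for small $\Delta$, the positions go from any pair in this ball to $\mathcal S$ within $n_1$ steps with probability at least $c$. By \eqref{eq:kill}, surviving all these steps costs a factor of at least $R^{-C}$.

Call the run a \emph{success} if the chain enters $\mathcal S$ alive within this time and then has $\tau>J$. A success has probability at least $R^{-C_1}$, and it is decided within $\ell=\lceil R^3\rceil$ steps.

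\emph{Step 4: conclusion.} Let $M=\lceil R^{C_1+2}\rceil$. If $n\leq M\ell$, take $n_0=0$ and use the last bound of Step 2.

Otherwise take $n_0=n-M\ell$, and start a killed chain from the tagged pair at each time $n_0+i\ell$, $0\leq i<M$. The probability that $\mathcal E$ holds and no run succeeds is at most $(1-R^{-C_1})^M\leq e^{-R^2}$. If $\mathcal E$ holds and run $i$ succeeds, then the separation of the tagged pair at time $n$, truncated at $1$, is at most the value of $Z$ for run $i$ at that time. Summing \eqref{eq:stay} over $i$ gives $\DD_n^\circ\leq CM^2\ell\,\delta^{\beta'}$.

In both cases $\DD_n^\circ\leq C\delta^\beta$, and Lemma \ref{lem:plant} completes the proof.
\end{proof}

\begin{prop}\label{prop:split}
Assume (A1) and that $h$ is not constant. Then $\DD_1\geq c\Delta^{1/2}$ for all large $l$ and all $N\geq2$.
\end{prop}

\begin{proof}
We omit time indices. All pairs start from $(x_*,x_*)$, so $N(w^1-\bar w^1)=\OO(\Delta^{1/2})$ by \eqref{eq:W} and \eqref{eq:W2}. Given $X$ and the particle paths, the variable $\log(w^1/\bar w^1)-\log(w^2/\bar w^2)$ is Gaussian with variance
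\[
\Sigma=\int_0^1|\mathsf d_t^1-\mathsf d_t^2|^2dt=\OO(\Delta),
\]
where the superscripts label the pairs. Between the two halves of a coarse step, $\mathsf d^i$ changes by minus the increment of $h$ over one fine step. The pairs are independent, so
\[
\liminf_{l\to\infty}\Delta^{-1}\E[\Sigma]\geq\frac12\int_0^1\E\|(Dh\,\sigma)(X_t)\|_{\mathrm{HS}}^2dt>0 .
\]
By the Paley--Zygmund inequality, $\Sigma\geq c\Delta$ with probability at least $c$. Hence $|\log(w^1/\bar w^1)|\geq c\Delta^{1/2}$ with probability at least $c$. As $1/(N\bar w^1)=\OO(1)$, we get $\E[\alpha]=\frac N2\E|w^1-\bar w^1|\geq c_1\Delta^{1/2}$.

The second term of \eqref{eq:resample} has total mass $\alpha$ and vanishes for $i=j$. Fix $a,r>0$. Consider the expected mass that this term gives to ancestors with $|\zeta^i-\bar\zeta^j|\leq r$. Splitting according to whether $\alpha\leq a$, and using (E2), this is at most
\[
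a+Ca^{-1}\Delta\,\PP(|\zeta^1-\bar\zeta^2|\leq r)^{1/2}\leq a+Ca^{-1}\Delta r^{d/2}.
\]
With $a=c_1\Delta^{1/2}/4$ and $r$ a small constant, the bound is at most $c_1\Delta^{1/2}/2$. Thus $\DD_1\geq r^2c_1\Delta^{1/2}/2$.
\end{proof}

\begin{prop}\label{prop:expand}
Assume (A1), (A3), $\lambda\neq0$ and $\gamma\ps<1/2$. For every sufficiently small $\nu>0$ there is a $C<\infty$ such that
\[
\max_{n\leq Cl}\DD_n\geq\Delta^{\gamma\ps+15\nu}
\]
for all large $l$ and all $N\geq\Delta^{-1}$.
\end{prop}

\begin{proof}
Here $\delta=\Delta$. Let $(x_k,y_k)$ be the killed chain started from $(x_*,x_*)$, and define $A$ by $\Delta^\gamma=A^{-1-6\nu}$. Let $\mathcal C$ and $x_1'$ be as in Lemma \ref{lem:anti}. After time $1$, let $x'_k$ follow the fine scheme with the same Brownian motion as $x_k$. Then $(x_k,y_k)_k$ and $(x_k',y_k)_k$ have the same law. Put $z_k=\phi_{1,k}(y_1)$ and $J_k=D\phi_{k,k+1}(z_k)$.

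Let $\mathcal B$ be the event of Lemma \ref{lem:robust} for the flow started from $y_1$ at time $1$. On $\mathcal B$ there are an $n\leq T+1$ and a unit vector $e$ with
\[
|J_{n-1}\cdots J_1v|\geq A|e^*v|\qquad\text{for all }v .
\]
The event $\mathcal B$, the time $n$ and the vector $e$ depend only on $\mathcal C$ and on the noise after time $1$. The laws of $y_1$ are tight and have bounded densities. Hence Lemmata \ref{lem:robust} and \ref{lem:anti} show that
\[
\mathcal B':=\mathcal B\cap\{|e^*(x_1-x_1')|\geq c\Delta^\gamma\}\quad\text{has probability at least }cA^{-\ps-\nu}.
\]

Let $v_k$ be any of $x_k-z_k$, $x_k'-z_k$ and $y_k-z_k$. By (E1), (E3) and (E4), outside a negligible event we have $|v_1|\leq A^{\nu/2}\Delta^\gamma$ and, for $k\leq T$,
\[
v_{k+1}=(J_k+E_k)v_k+f_k,\qquad\|E_k\|\leq A^{\nu/2}|v_k|,\qquad|f_k|\leq A^{\nu/2}\Delta^\gamma .
\]
Suppose that $\mathcal B$ holds and that $|v_j|\leq A^{-4\nu}$ for $j<k$. Then the perturbed products up to time $k$ have norm at most $2A^{1+\nu}$, so
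\[
|v_k|\leq2(T+1)A^{1+3\nu/2}\Delta^\gamma\leq A^{-4\nu}.
\]
By induction this bound holds for all $k\leq T+1$.

Now apply the mean value theorem to $\phi^l_{k,k+1}$, and use (E3) and (E4). On $\mathcal B$, outside a negligible event,
\[
x_{k+1}-x_{k+1}'=(J_k+E_k')(x_k-x_k'),\qquad\|E_k'\|\leq A^{\nu/2}(2A^{-4\nu}+\Delta^{1/2})\leq A^{-3\nu}.
\]
On $\mathcal B'$ it follows that
\[
|x_n-x_n'|\geq cA\Delta^\gamma-2A^{1-\nu/2}\Delta^\gamma\geq c'A^{-6\nu}.
\]
So at least one of $|x_n-y_n|$ and $|x_n'-y_n|$ is at least $c'A^{-6\nu}/2$.

By \eqref{eq:W2}, we may also assume that $\varsigma\leq A^{-3\nu}$ at every step, for both pairs. By \eqref{eq:kill}, the chain then survives until time $T+1$ with conditional probability at least $1/2$. Using the symmetry of $x$ and $x'$, and Lemma \ref{lem:plant} with $n_0=0$, we obtain
\[
\max_{n\leq T+1}\DD_n\geq cT^{-1}A^{-\ps-13\nu}-C\Delta .
\]
Since $A\leq\Delta^{-\gamma}$ and $T\leq Cl$, the result follows.
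\end{proof}

\subsection{Results for the Flow}\label{app:flow}

By (E1) and (E3), $\Xi_1(x)e^{c|\phi_1(x)|}=\OO(1)$ uniformly in $x$, with $c=1-e^{-\kappa}$. In particular, for each $q>0$ there is an $R_q$ with
\begin{equation}\label{eq:out}
\sup_x\E\big[\Xi_1(x)^q;|\phi_1(x)|>R_q\big]\leq1/4 .
\end{equation}

\begin{lem}\label{lem:sign}
Assume (A1).
\begin{enumerate}
\item[(i)] $\ps>0$ if and only if $\lambda<0$.
\item[(ii)] If $p>0$ and $\int_{|x|\leq R_p}\E[\Xi_n(x)^p]dx\to0$, then $\Lambda(p)<0$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Jensen's inequality gives $p\lambda\leq\Lambda(p)$, which proves one direction. If $\lambda<0$, choose $m$ such that the bounded function $f(x)=\E\log\|D\phi_m(x)\|$ has $\pi(f)\leq-1$. Geometric ergodicity gives
\[
\sum_j|P_{jm}f(x)-\pi(f)|\leq C\sum_j\min\{1,e^{-cj}(1+|x|)\}\leq C+C\log(1+|x|).
\]
For $n=Jm$ with $J$ large, subadditivity and (E1) then give, for all $x$,
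\[
\E\log\Xi_n(x)\leq-J+C+C\log(1+|x|)-(1-e^{-\kappa})|x|\leq-1 .
\]
Fix this $n$ and let $0<p\leq1$. For large $|x|$ we have $\E\Xi_n(x)\leq1/2$, so $\E[\Xi_n(x)^p]\leq2^{-p}$. For the remaining $x$, Taylor's formula gives $\E[\Xi_n(x)^p]\leq1-p+Cp^2$. Thus $\Lambda(p)<0$ for small $p$.

(ii) Write $a_n(x)=\E[\Xi_n(x)^p]$, $A_n=\sup a_n$ and $I_n=\int_{|x|\leq R_p}a_n$. We have $a_{n+1}(x)\leq\E[\Xi_1(x)^pa_n(\phi_1(x))]$. By \eqref{eq:out}, Cauchy--Schwarz and (E2),
\[
A_{n+1}\leq\tfrac14A_n+C(A_nI_n)^{1/2}\leq\tfrac12A_n+C'I_n .
\]
Hence $A_n\to0$, and $\Lambda(p)=\inf_nn^{-1}\log A_n<0$.
\end{proof}

The next lemma produces an expansion that is stable under small perturbations. For a starting point $y$, put $J_k=D\phi_{k,k+1}(\phi_k(y))$ and $J_{i,k}=J_{k-1}\cdots J_i$.

\begin{lem}\label{lem:robust}
Assume (A1), $\lambda\neq0$ and $\ps<1$, and let $\nu>0$. For large $A$ there is an integer $T\leq C\log A$ with the following property. Let $\mathcal B$ be the event that $\max_{n\leq T}\|J_{0,n}\|\geq A$ and that, for all $0\le i\leq k\leq T$ and all matrices with $\|E_j\|\leq A^{-3\nu}$,
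\[
\|J_{i,k}\|\leq A^{1+\nu},\qquad\|(J_{k-1}+E_{k-1})\cdots(J_i+E_i)-J_{i,k}\|\leq A^{1-\nu}.
\]
Then, in any fixed ball, the set of $y$ with $\PP(\mathcal B)<A^{-\ps-\nu}$ has Lebesgue measure tending to $0$ as $A\to\infty$.
\end{lem}

\begin{proof}
Define
\[
\Pi=\sum_{s\geq0}A^{-\nu s}\sum\|J_{i,j_1}\|\,\|J_{j_1+1,j_2}\|\cdots\|J_{j_s+1,k}\| ,
\]
where the inner sum is over $0\leq i\leq j_1<\dots<j_s<k\leq T$. For $s=0$ the inner sum is $\sum_{i\leq k}\|J_{i,k}\|$. Expanding the perturbed product shows that $\Pi\leq A^{1+\nu}$ implies both displayed inequalities.

\emph{The case $\lambda>0$.} Take $T=\lceil(1+\nu/4)\lambda^{-1}\log A\rceil$, and let $y$ have law $\pi$. Almost surely, for large $A$,
\[
\|J_{0,T}\|\geq A,\qquad\|J_{i,k}\|\leq e^{\lambda(k-i)}A^{\nu/4}\quad(0\leq i\leq k\leq T).
\]
The first bound follows from Kingman's theorem. For the second, split $[i,k]$ into blocks of a fixed large length $m$ and apply Birkhoff's theorem to $\log\|J_{jm,(j+1)m}\|$; the incomplete blocks contribute $o(T)$. Therefore $\Pi\leq CT^2A^{1+\nu/2}$. It follows that $\PP(\mathcal B)\to1$ for almost every $y$.

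\emph{The case $\lambda<0$.} Now $0<\ps<1$. By convexity, $\Lambda<0$ on $(0,\ps)$ and $\Lambda>0$ on $(\ps,\infty)$. We claim that for each $p_+>\ps$ there is a $C$ such that
\begin{equation}\label{eq:tail}
\PP\Big(\max_{n\leq C\log A}\|J_{0,n}\|\geq A\Big)\geq A^{-p_+}
\end{equation}
for large $A$, uniformly for $y$ in a ball.

Assume \eqref{eq:tail} for the moment, and take $T=\lfloor C\log A\rfloor$. Choose $p_-<\ps<p_+$ with $p_+<\min\{p_-(1+\nu),\ps+\nu\}$. Since $\sup_{n,x}\E[\Xi_n(x)^{p_-}]<\infty$, the Markov property and (E1) bound the $p_-$th moment of each product in $\Pi$ by $C^{s+2}$. As $p_-<1$,
\[
\E[\Pi^{p_-}]\leq\sum_{s\geq0}A^{-\nu sp_-}(CT)^{s+2}\leq CT^2 .
\]
Thus $\PP(\Pi>A^{1+\nu})=o(A^{-p_+})$, and the lemma follows.

It remains to prove \eqref{eq:tail}. Let $\ps<p'<p<p_+$, and let $\iota>0$ be small with $p'(1+\iota)<p$. Put $T=\lceil C_0\log A\rceil$, where $C_0\Lambda(p')>p$. We first show that, for large $A$,
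\begin{equation}\label{eq:suptail}
\sup_x\PP\big(\max_{n\leq T}\Xi_n(x)\geq A\big)>A^{-p}.
\end{equation}
Suppose not. Restart the product $\Xi$ each time that it reaches $A$, and let $\mathsf n$ be the number of restarts up to time $T$. Then $\PP(\mathsf n\geq j)\leq A^{-pj}$. Except on an event of probability smaller than any power of $A$, all one-step factors are at most $A^\iota$, and then $\Xi_T\leq A^{(1+\iota)(\mathsf n+1)}$. On the exceptional event use Cauchy--Schwarz and $\E[\Xi_T^{2p'}]\leq C^T$. This gives $\sup_x\E[\Xi_T(x)^{p'}]\leq CA^p$. But the supremum is at least $e^{T\Lambda(p')}\geq A^{C_0\Lambda(p')}$, a contradiction.

Take an $x$ that witnesses \eqref{eq:suptail}, and take $q>p/\iota$. Let $\tau$ be the first $k\geq1$ with $|\phi_k(x)|\leq R_q$. By \eqref{eq:out}, $\E\sum_{k\leq\tau}\Xi_k(x)^q\leq C$. Hence $\PP(\max_{k\leq\tau}\Xi_k(x)\geq A^\iota)\leq A^{-p}/2$. By (E2), the law of $\phi_\tau(x)$ on $\{\tau\leq T\}$ has density at most $CT$. The strong Markov property therefore gives
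\[
\int_{|z|\leq R_q}\PP\big(\max_{n\leq T}\Xi_n(z)\geq A^{1-\iota}\big)dz\geq cA^{-p}/T .
\]
For $y$ in a fixed ball, $\phi_1(y)$ has density at least $c$ on $\{|z|\leq R_q\}$. Except with probability smaller than any power of $A$, we have $\|J_0^{-1}\|\leq A^\iota$ and $e^{|\phi_n(y)|}\leq A^\iota$ for all $n\leq T+1$. Consequently
\[
\PP\big(\max_{n\leq T+1}\|J_{0,n}\|\geq A^{1-3\iota}\big)\geq cA^{-p}/T .
\]
Replace $A$ by $A^{1/(1-3\iota)}$. For small $\iota$ this proves \eqref{eq:tail}.
\end{proof}

\begin{lem}\label{lem:anti}
Assume (A1) and (A3). Let $\mathcal C$ be generated by the Brownian increments on the level $l-1$ grid of $[0,1]$. Let $x_1=\phi^l_1(x_*)$, and let $x_1'$ be a conditionally independent copy of $x_1$ given $\mathcal C$. There is a $c>0$ such that, for large $l$, with probability at least $1/2$,
\[
\inf_{|e|=1}\PP\big(|e^*(x_1-x_1')|\geq c\Delta^\gamma\,\big|\,\mathcal C\big)\geq c .
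\]
\end{lem}

\begin{proof}
Index the coarse steps by $0\leq j<\mathsf k=1/(2\Delta)$. Write the two fine increments in step $j$ as $\psi_j+\chi_j$ and $\psi_j-\chi_j$. The $\psi_j,\chi_j$ are independent $\mathcal N(0,\frac\Delta2I)$, and the $\psi_j$ generate $\mathcal C$. Two fine steps from $x$ equal one coarse step from $x$ plus
\[
\mathcal R_j(x)=\Delta\{b(\hat x)-b(x)\}+\{\sigma(\hat x)-\sigma(x)\}(\psi_j-\chi_j),\qquad\hat x=x+\Delta b(x)+\sigma(x)(\psi_j+\chi_j).
\]
Let $\bar x_j$ be the coarse path and $M_j$ the Jacobian of its $j$th step. Let $r_j=\OO(\Delta^\gamma)$ be the difference between the fine and coarse paths. By Taylor's formula, $r_{j+1}-M_jr_j-\mathcal R_j(\bar x_j)$ is the sum of a term $\OO(\Delta^{\gamma+3/2})$ and a martingale difference $\OO(\Delta^{\gamma+1})$. The inequalities of Burkholder and Gr\"onwall give
\[
r_{\mathsf k}=\sum_jM_{\mathsf k-1}\cdots M_{j+1}\mathcal R_j(\bar x_j)+\OO(\Delta^{\gamma+1/2}).
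\]
Given $\mathcal C$, the summands are independent.

Suppose that $\bar x_j$ is in a small neighborhood of $x_*$ and that $|\psi_j|\leq\Delta^{2/5}$. If $\sigma$ is constant, then $\mathcal R_j=\Delta\,Db\,\sigma(\psi_j+\chi_j)+o(\Delta^{3/2})$ in conditional $\mathbb{L}_2$. Otherwise $\mathcal R_j$ is, up to $o(\Delta)$, a quadratic polynomial in $\chi_j$ with leading part $-D(\sigma\chi_j)\sigma\chi_j$. In both cases (A3) gives $\mathrm{Cov}(\mathcal R_j|\mathcal C)\geq c\Delta^{2\gamma+1}I$.

For suitable $t_0>0$ and $C$, the following hold together with probability at least $3/4$: the coarse path stays in that neighborhood on $[0,t_0]$, all $|\psi_j|\leq\Delta^{2/5}$, and all $\|(M_{\mathsf k-1}\cdots M_{j+1})^{-1}\|\leq C$. The last statement follows from (E4) and the invertibility of $D\phi_t$. Applying Markov's inequality to the conditional moments of the remainder and of $r_{\mathsf k}$, we find that with probability at least $1/2$,
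\[
\mathrm{Cov}(r_{\mathsf k}|\mathcal C)\geq c\Delta^{2\gamma}I,\qquad\E[|r_{\mathsf k}|^4|\mathcal C]\leq C\Delta^{4\gamma}.
\]
Since $x_1-x_1'$ is the difference of two conditionally independent copies of $r_{\mathsf k}$, the Paley--Zygmund inequality concludes the proof.
\end{proof}

\subsection{Results for the Non-Linear Filter}\label{app:filter}

\begin{lem}\label{lem:tight}
Assume (A1) and let $c>0$. If $\mu_k$ is a filter or a PF at any level, started from $\delta_x$ at any integer time, then $\sup_k\E\mu_k(e^{c|\cdot|})\leq C_ce^{c|x|}$.
\end{lem}

\begin{proof}
Let $V=e^{c|\cdot|}$. Condition on the past, and for a PF also on the new paths. Cauchy--Schwarz and \eqref{eq:W} give $\E\mu_{k+1}(V)\leq C\,\E\mu_kP_1^lV$. By (E1), $CP_1^lV\leq V/2+C'$.
\end{proof}

\begin{lem}\label{lem:step}
Assume (A1) and let $f\in\TT_{k+1}^j(a)$.
\begin{enumerate}
\item[(i)] If $j=0$, then $Q_k^lf\in\TT_k^0(a)$ and $Q_kf\in\TT_k^4(a)$. If also $f>0$ and $1/f\in\TT^0_{k+1}(1)$, then $1/Q_k^lf\in\TT_k^0(1)$.
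\item[(ii)] The function $(Q_k^l-Q_k)f$ belongs to $\TT_k^0(a\Delta^{1/2})$ if $j=1$, and to $\TT_k^0(a\Delta)$ if $j=4$.
\end{enumerate}
\end{lem}

\begin{proof}
The $\TT^0$ statements in (i) follow from \eqref{eq:W} and (E1). The case $j=1$ of (ii) follows from (E4) and \eqref{eq:W2}.

For the two remaining statements take $k=0$. We may assume that $Y$ is a Brownian motion on $[0,1]$, because the change of measure has bounded moments. The Wiener chaos expansion (see \cite{lr}) is
\[
Q_0f=\sum_{m\geq0}\int_{0<t_1<\dots<t_m<1}P_{t_1}hP_{t_2-t_1}h\cdots hP_{1-t_m}f\;dY_{t_1}\cdots dY_{t_m},
\]
with summation over the components of $h$. The expansion of $Q_0^lf$ is the same, with $P^l$ in place of $P$ and each $t_i$ rounded down to the grid. By hypercontractivity, conditionally on $f$, and Minkowski's inequality, the $m$th term has $\mathbb{L}_q$ norm at most $C_q^m/\sqrt{m!}$ times the largest $\mathbb{L}_q$ norm of its kernel.

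Fix $q\geq2$ and let $\|f\|_{j,c}=\max_{i\leq j}\sup_xe^{-c|x|}\|D^if(x)\|_q$. Multiplication by $h$ and the operators $P_s$, $s\leq1$, are bounded in these norms. The operators $P_s^l$ are bounded in $\|\cdot\|_{0,c}$. We also have
\[
\|P_sf\|_{4,c}\leq Cs^{-2}\|f\|_{0,c},\qquad\|(P_s-P^l_{s'})f\|_{0,c+1}\leq C\Delta\|f\|_{4,c},
\]
where $s'$ is a grid time with $|s-s'|\leq\Delta$. The first bound follows by iterating the Bismut--Elworthy--Li formula \cite{el}. The second is the usual weak error bound, obtained by summing one-step errors of order $\Delta^2$. The extra factor $e^{|x|}$ absorbs the growth of $b$.

One of the $m+1$ time gaps is at least $1/(m+1)$. So the $m$th kernel of $Q_0f$ has $\|\cdot\|_{4,c}$ norm at most $C^{m+1}\|f\|_{0,c}$. Replacing $P$ by $P^l$ one factor at a time, from the left, shows that the two $m$th kernels differ by at most $C^{m+1}\Delta\|f\|_{4,c}$ in $\|\cdot\|_{0,c+1}$. Both series converge.
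\end{proof}

Fix $n$ and $\varphi\in\TT_n^0(1)$. For $k\leq n$ and $l_0\leq l\leq\infty$, define
\[
v_k=Q_{k,n}^l1,\qquad\Gamma_k=\frac{Q^l_{k,n}\varphi}{v_k},\qquad H_k=\frac{v_k}{v_k(0)},\qquad u_k=H_k\,(\Gamma_k-\Gamma_k(0)).
\]
Then $\mu Q^l_{k,n}\varphi/\mu Q_{k,n}^l1=\Gamma_k(0)+\mu(u_k)/\mu(H_k)$. For any probability measures $\mu_k$ with $\mu_0=\delta_{x_*}$, telescoping gives
\begin{equation}\label{eq:tele}
\mu_n(\varphi)-\eta_n^l(\varphi)=\sum_{k=0}^{n-1}\Big\{\frac{\mu_{k+1}(u_{k+1})}{\mu_{k+1}(H_{k+1})}-\frac{\mu_kQ_k^lu_{k+1}}{\mu_kQ^l_kH_{k+1}}\Big\}.
\end{equation}

\begin{lem}\label{lem:stab}
Assume (A1). Uniformly in $l$, $k$ and $n$, we have $H_k,1/H_k\in\TT_k^0(1)$ and $u_k\in\TT_k^0(\mathsf r_{n-k})$. If $l=\infty$ and $\varphi\in\TT_n^j(1)$ with $j\leq4$, then $H_k\in\TT_k^j(1)$ and $u_k\in\TT_k^j(\mathsf r_{n-k})$.
\end{lem}

\begin{proof}
\emph{Step 1: the bounds on $H_k$.} Let $\mathsf m(dx)=e^{-|x|}dx$, and let $\mathsf b$ be Lebesgue measure on the unit ball. By (E2), $\mathsf mP_1^l$ has density at most $Ce^{-|y|/\mathsf a_l}$. Hence, for every $\iota>0$,
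\[
\mathsf mP_1^l\leq\iota\,\mathsf m+C_\iota\mathsf bP_1^l,\qquad\mathsf bP_1^l\geq c\,\mathsf b .
\]
Let $Z_k=\mathsf m(v_k)/\mathsf b(v_k)$. Condition on the data after time $k+1$ and use \eqref{eq:W}. This gives
\[
\|Z_k\|_q\leq C_q\Big\|\frac{\mathsf mP_1^lv_{k+1}}{\mathsf bP_1^lv_{k+1}}\Big\|_q\leq C_q\big(\iota c^{-1}\|Z_{k+1}\|_q+C_\iota\big).
\]
Choosing $\iota$ small shows that $Z_k=\OO(1)$.

For $j\geq1$, (E1) and (E2) give $P_j^l(x,\cdot)\leq Ce^{|x|}\mathsf m$. They also give $P_j^l(x,\cdot)\geq c\,\mathsf b$ when $|x|\leq e^{\kappa(j-1)}$. For $k+j\leq n$, \eqref{eq:W} therefore yields
\begin{equation}\label{eq:vb}
\Big\|\frac{v_k(x)}{\mathsf b(v_{k+j})}\Big\|_q\leq C_q^je^{|x|},\qquad\text{and}\qquad\Big\|\frac{\mathsf b(v_{k+j})}{v_k(x)}\Big\|_q\leq C_q^j\quad\text{if }|x|\leq e^{\kappa(j-1)}.
\end{equation}
Taking $j=1$ bounds $H_k(x)$. Taking $j=1+\lceil\kappa^{-1}\log(1+|x|)\rceil$ bounds $1/H_k(x)$. If $k+j>n$, use \eqref{eq:W} directly.

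\emph{Step 2: the bound on $u_k$.} Given the data, let $\mathsf x_i$, $k\leq i\leq n$, be the Markov chain with $\mathsf x_k=x$ and kernels $Q_i^l(z,dy)v_{i+1}(y)/v_i(z)$. Then $\Gamma_k(x)=\E[\varphi(\mathsf x_n)|Y]$. The conditional law of $\mathsf x_i$ is $H_i\mu_i/\mu_i(H_i)$, where $\mu_i$ is the filter started from $\delta_x$ at time $k$. By Step 1 and Lemma \ref{lem:tight},
\begin{equation}\label{eq:chain}
\|F(\mathsf x_i)\|_q\leq C_qe^{C_q|x|}\sup_ze^{-c|z|}\|F(z)\|_{4q}
\end{equation}
for any $F$ that depends only on the data after time $i$. The constants here also depend on $c$.

Put $t=n-k$. By \eqref{eq:chain} it is enough to consider large $t$. Let $j=1+\lceil\kappa^{-1}\log\log t\rceil$, and let $s_i(z,y)$ be the $j$-step transition density of the chain from time $i$. It is the product of three factors: the density of $P_j^l(z,dy)$, the average of the weight over bridges from $z$ to $y$, and $v_{i+j}(y)/v_i(z)$. By \eqref{eq:W}, \eqref{eq:vb} and Step 1, the function
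\[
F_i(z)=\mathbb{I}\{|z|\leq\log t\}\int s_i(z,y)^{-1}\mathsf b(dy)
\]
satisfies $\|F_i(z)\|_q\leq C_q^je^{|z|}$. Call $\mathsf x_i$ good if $|\mathsf x_i|\leq\log t$ and $F_i(\mathsf x_i)\leq\sqrt t$. By \eqref{eq:chain}, it fails to be good with probability at most $C_ae^{C_a|x|}t^{-a}$, for every $a$.

Couple the chains started from $x$ and from $0$ maximally every $j$ steps, and keep them together after they meet. When both are good, Cauchy--Schwarz shows that they meet at the next attempt with probability at least $\mathsf b(1)^2/(2\sqrt t)$. There are $\lfloor t/j\rfloor$ attempts. So the chains differ at time $n$ with probability at most $C_ae^{C_a|x|}t^{-a}$, for every $a$. H\"older's inequality and \eqref{eq:chain} now give $\Gamma_k-\Gamma_k(0)\in\TT_k^0(\mathsf r_t)$.

\emph{Step 3: derivatives.} For $l=\infty$ and $k<n$,
\[
H_k=\frac{Q_kH_{k+1}}{Q_kH_{k+1}(0)},\qquad u_k=\frac{Q_ku_{k+1}-H_k\,Q_ku_{k+1}(0)}{Q_kH_{k+1}(0)},
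\]
so Lemma \ref{lem:step}(i) applies. For $k=n$ we have $H_n=1$ and $u_n=\varphi-\varphi(0)$.
\end{proof}

\begin{prop}\label{prop:bias}
Assume (A1). Uniformly in $n$, $(\eta_n^l-\eta_n)(\varphi)$ is $\OO(\Delta^{1/2})$ for $\varphi\in\TT_n^1(1)$, and is $\OO(\Delta)$ for $\varphi\in\TT_n^4(1)$.
\end{prop}

\begin{proof}
Apply \eqref{eq:tele} for the exact filter, with $\mu_k=\eta_k^l$. Write $(u,H)=(u_{k+1},H_{k+1})$. The $k$th term is $B_k(\eta_k^l)$, where
\begin{equation}\label{eq:B}
B_k(\mu):=\frac{\mu Q_k^lu}{\mu Q_k^lH}-\frac{\mu Q_ku}{\mu Q_kH}
=\frac{\mu(Q_k^l-Q_k)u}{\mu Q_k^lH}-\frac{\mu Q_ku\cdot\mu(Q_k^l-Q_k)H}{\mu Q_k^lH\cdot\mu Q_kH}.
\end{equation}
Use Lemmata \ref{lem:step} and \ref{lem:stab}, and the summability of $\mathsf r_j$.
\end{proof}

\subsection{Results for the Particle Filter}\label{app:pf}

\begin{lem}\label{lem:sample}
Assume (A1). Let $u\in\TT^0_{k+1}(a)$, and let $H>0$ with $H,1/H\in\TT_{k+1}^0(1)$. Put
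\[
m=\frac{\eta_k^{l,N}Q_k^lu}{\eta_k^{l,N}Q_k^lH},\qquad S_k(u,H)=\frac{\eta_{k+1}^{l,N}(u)}{\eta_{k+1}^{l,N}(H)}-m,\qquad
\theta_k^i=\frac{G_k^i\,(u-mH)(\zeta_{k+1}^i)}{\eta_k^{l,N}Q_k^lH}.
\]
Then $S_k(u,H)=N^{-1}\sum_i\theta_k^i+\OO(a/N)=\OO(aN^{-1/2})$.
\end{lem}

\begin{proof}
We have $S_k=Z^{-1}N^{-1}\sum_i\theta_k^i$, where $Z=N^{-1}\sum_iG_k^iH(\zeta_{k+1}^i)/\eta_k^{l,N}Q_k^lH$. Given the data and the weighted particles at time $k$, the $\theta_k^i$ are i.i.d.\ and centered, and $Z$ is an average of i.i.d.\ variables with mean one. The conditional Marcinkiewicz--Zygmund inequality gives $N^{-1}\sum_i\theta_k^i=\OO(aN^{-1/2})$ and $Z-1=\OO(N^{-1/2})$. Jensen's inequality gives $1/Z=\OO(1)$.
\end{proof}

\begin{prop}\label{prop:pf}
Assume (A1). Uniformly in $n$, $l$ and $N$, we have $(\eta_n^{l,N}-\eta_n^l)(f)=\OO(aN^{-1/2})$ for $f\in\TT_n^0(a)$. For $f\in\TT_{n+1}^1(a)$,
\begin{equation}\label{eq:pred}
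\eta_n^{l,N}Q_n^lf-\eta_nQ_nf=\OO(a\delta^{1/2}).
\end{equation}
\end{prop}

\begin{proof}
For the first claim, apply \eqref{eq:tele} at level $l$ with $\mu_k=\eta_k^{l,N}$. By Lemmata \ref{lem:stab} and \ref{lem:sample}, the $k$th term is $\OO(a\mathsf r_{n-k}N^{-1/2})$. The left side of \eqref{eq:pred} equals
\[
\eta_n^{l,N}(Q_n^l-Q_n)f+(\eta_n^{l,N}-\eta_n^l)(Q_nf)+(\eta_n^l-\eta_n)(Q_nf).
\]
These terms are bounded by Lemma \ref{lem:step}, the first claim and Proposition \ref{prop:bias}, respectively.
\end{proof}

\end{document}
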